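\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assu}{Assumption}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Convexity Shortens the Proof: Convergence Analysis of Hierarchical Federated Learning with Mobile Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hierarchical federated learning (HFL) with moving vehicles was analyzed by Chen, Yan, Sun, Zhou, G\"und\"uz and Niu, whose main theorem bounds the distance between HFL and centralized gradient descent. As printed, this bound and its static counterpart are false: a factor $\eta\beta$ (learning rate times smoothness constant) is missing, and they can be negative. In this paper, we restore the factor and derive both bounds from one inequality for a single gradient step, without tracking any edge model. The proof covers every learning rate and every vehicle trajectory. The mobile bound needs at least two local updates per edge aggregation, and we show that it fails otherwise. The same inequality gives a mobility-dependent bound that is quadratic, rather than exponential, in the aggregation periods. From it we recover the benefit of mobility under edge-level label imbalance.
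\end{abstract}

\begin{IEEEkeywords}
Hierarchical federated learning, vehicular networks, convergence bounds, nonexpansive maps
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) lets vehicles train a common model while their data stays on board \cite{mcmahan}. In hierarchical federated learning (HFL), nearby edge servers average the local models often, and a cloud server averages the edge models occasionally \cite{liu}. When the vehicles move, the groups being averaged change during training.

Chen \emph{et al.} \cite{chen} study this effect through the \emph{central-federate (CF) difference}, the distance between HFL and centralized gradient descent after one cloud epoch. Their main theorem \cite[Theorem 2]{chen} bounds it under arbitrary mobility, and \cite[Theorem 1]{chen} bounds it for static vehicles. Their conclusions on mobility \cite[Theorem 3]{chen} come from subtracting the two bounds. The proofs use six lemmas, which follow the local, edge and cloud models and distinguish the position of each step in the aggregation schedule.

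These theorems cannot be proved exactly as printed. When the edge estimate is inserted into the cloud recursion in \cite[Appendices B and C]{chen}, its negative term loses the multiplier $\eta\beta$, and the resulting bound on a norm can be negative. We therefore prove the statements with this multiplier restored.

Our proof rests on two facts. Any aggregation preserves the mean of the local models and does not increase their mean distance to a given point. Convexity, which \cite{chen} assumes but does not use for these two theorems, halves the rate at which this distance feeds the CF difference. The half that is saved covers everything that \cite{chen} gains by following the edge models. The contributions are the following.

\begin{itemize}
\item We prove the corrected static and mobile bounds together from two scalar recursions (Appendix \ref{appB}). The only outside result needed is the cocoercivity of a smooth convex gradient.

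\item We show that the changes to the statements are needed. With $\tau_l\ge2$ local updates per edge aggregation, the printed bounds hold if $\eta\beta\tau_l\ge2$, but can be negative whenever $\eta\beta\tau_l\le1/3$. With $\tau_l=1$, even the corrected mobile bound fails.

\item We give a quadratic, mobility-dependent bound for all $\tau_l\ge1$. For classification with edge non-i.i.d. data, no movement of the vehicles increases it, and mixing the labels decreases it.
\end{itemize}

Section \ref{sec2} reviews earlier work and Section \ref{sec3} sets up the model. The bounds are stated in Section \ref{sec4}. Section \ref{sec5} contains the counterexamples and a tightness example, and Section \ref{sec6} concludes.

\section{Related Work}\label{sec2}

The comparison of FL with a periodically restarted centralized model is due to Wang \emph{et al.} \cite{wang}. The function $r$ below is their bound for two-layer FL, and Proposition \ref{prop1} is their Lemma 2 with an epoch-dependent error. The authors of \cite{liu} carry the method over to static HFL. Mobility is added in \cite{chenconf} and its extension \cite{chen}, and the factor $\eta\beta$ is absent from both. We refer throughout to their arXiv versions, and we know of no other proof or correction of these bounds.

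Mobility has also been studied with other measures of error. The analyses in \cite{feng,dong} find that it can harm HFL, while \cite{jahani} finds that it helps decentralized FL on sparse graphs. In \cite{koloskova}, local updates and changing topologies are treated together through averaging operations that preserve the mean. We take the same view of aggregation, but our concern is the CF difference.

It is classical that a small gradient step on a smooth convex function is a convex combination of the identity and a nonexpansive map \cite{bauschke}. The authors of \cite{hardt} use nonexpansiveness to show that perturbations of gradient descent accumulate only linearly, and \cite{malinovsky} analyzes local methods for FL through such maps. We borrow these tools. Grouping the vehicles by the edge server to which they will upload, as we do in Appendix \ref{appC}, is suggested in \cite[Appendix C]{chen}. Our contribution is to see that these tools make the edge-level analysis unnecessary for the bounds of \cite{chen}, together with the refined bound and the counterexamples.

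\section{HFL in Vehicular Networks}\label{sec3}

The system is that of \cite{chen}, with one cloud server, $N$ edge servers and $M$ vehicles. Vehicle $m$ holds a fraction $\alpha_m>0$ of the data and has loss $f_m$, defined on a Euclidean space. The goal is to minimize $F=\sum_m\alpha_mf_m$.

\subsection{Mobility-aware Hierarchical Federated Averaging}

Let $\cE_n^{(\tau)}$ be the set of vehicles covered by edge server $n$ at iteration $\tau$. These sets partition the vehicles, and empty ones are ignored. The weight and the loss of edge server $n$ are
\[
\theta_n^{(\tau)}=\sum_{m\in\cE_n^{(\tau)}}\alpha_m,\qquad
F_{e,n}^{(\tau)}=\sum_{m\in\cE_n^{(\tau)}}\frac{\alpha_m}{\theta_n^{(\tau)}}f_m .
\]
Fix a learning rate $\eta>0$, a local period $\tau_l$ and an edge period $\tau_e$, and put $L=\tau_l\tau_e$. All vehicles start from $\bw^{(0)}$. Iteration $\tau\ge1$ has up to three steps.

\textbf{1) Local update}: Vehicle $m$ replaces its model by
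\[
\tilde\bw_m^{(\tau)}=\bw_m^{(\tau-1)}-\eta\nabla f_m\big(\bw_m^{(\tau-1)}\big).
\]

\textbf{2) Edge aggregation}: If $\tau_l\mid\tau$, the models in each $\cE_n^{(\tau)}$ are replaced by their $\alpha$-weighted mean.

\textbf{3) Cloud aggregation}: If $L\mid\tau$, all models are replaced by their $\alpha$-weighted mean $\bw^{(\tau)}$.

The resulting model of vehicle $m$ is $\bw_m^{(\tau)}$. Training lasts $K$ cloud epochs, that is, $T=KL$ iterations. Gradients are exact, as they are in the proofs of \cite{chen,chenconf}.

\subsection{Data Distribution}

For a classification task, let $\bp_m$ be the vector of label proportions of vehicle $m$, and let $\bp=\sum_m\alpha_m\bp_m$. Three cases are distinguished in \cite{chen}.

(1) \emph{i.i.d.}: $\bp_m=\bp$ for all $m$.

(2) \emph{edge non-i.i.d.}: $\bp_m$ is constant on each initial set $\cE_n^{(0)}$, but not on the whole fleet.

(3) \emph{local non-i.i.d. / edge i.i.d.}: The $\bp_m$ differ, but the pooled data of each edge server always has proportions $\bp$.

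\subsection{Mobility Model}\label{markov}

The sets $\cE_n^{(\tau)}$ are arbitrary, except where we explicitly invoke the following \emph{Markov model} of \cite{chen}. Let $\bZ^{[j]}$ be the matrix whose $n$-th column is $\sum_{m\in\cE_n^{(j\tau_l)}}\alpha_m(\bp_m-\bp)$. The model lets the data flow between edge servers in exactly the proportions given by a stochastic matrix $\bQ$, so that $\bZ^{[j+1]}=\bZ^{[j]}\bQ$. This is an idealization of a large fleet. The matrix $\bQ$ is diagonalizable, its eigenvalue $1$ is simple, and the largest modulus of its other eigenvalues is $\lambda_*<1$.

\section{Convergence Analysis}\label{sec4}

We treat general convex tasks first and then specialize to classification.

\subsection{Convergence of HFL in static and mobile scenarios}

Heterogeneity is measured by any constants $\delta_m$ and $\Delta_n^{(\tau)}$ such that, for all $\bw$,
\begin{align*}
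\|\nabla f_m(\bw)-\nabla F(\bw)\|&\le\delta_m,\\
\|\nabla F_{e,n}^{(\tau)}(\bw)-\nabla F(\bw)\|&\le\Delta_n^{(\tau)} .
\end{align*}
Their averages are
\[
\delta=\sum_m\alpha_m\delta_m,\qquad
\Delta^{[j]}=\sum_n\theta_n^{(j\tau_l)}\Delta_n^{(j\tau_l)},
\]
and we abbreviate $\Delta_{k,j}=\Delta^{[(k-1)\tau_e+j]}$.

Within cloud epoch $k$, a superscript $t\in\{0,\dots,L\}$ without parentheses stands for iteration $(k-1)L+t$. Two virtual models are used:
\begin{enumerate}
\item the cloud model $\bu^t=\sum_m\alpha_m\bw_m^t$;
\item the centralized model, given by $\bv^0=\bu^0$ and $\bv^{t+1}=\bv^t-\eta\nabla F(\bv^t)$.
\end{enumerate}
The CF difference of epoch $k$ is $E_k=\|\bu^L-\bv^L\|$. The following assumption of \cite{chen} is in force throughout.

\begin{assu}\label{assu1}
Each $f_m$ is convex and $\rho$-Lipschitz, and $\nabla f_m$ is $\beta$-Lipschitz, where $\beta>0$.
\end{assu}

Any bound on $E_k$ gives a bound on the loss.

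\begin{prop}[after \cite{wang}]\label{prop1}
Let $\eta\le1/\beta$, let $\bw^*$ minimize $F$, and put
\[
\varphi=\min_{1\le k\le K}\frac{1-\eta\beta/2}{\|\bw^{((k-1)L)}-\bw^*\|^2}.
\]
Suppose that, for some $\epsilon>0$, every epoch $k$ satisfies $F(\bv^L)-F(\bw^*)\ge\epsilon$, $E_k\le U_k$ and $L\eta\varphi>\rho U_k/\epsilon^2$. Then
\[
F(\bw^{(T)})-F(\bw^*)\le\frac1{T\eta\varphi-\frac{\rho}{\epsilon^2}\sum_{k=1}^KU_k}.
\]
\end{prop}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The bounds of \cite{chen} are expressed through
\begin{align*}
r(\tau,\eta,\delta)&=\frac\delta\beta\big[(1+\eta\beta)^\tau-1\big]-\tau\eta\delta,\\
H&=\tau_l\sum_{j=1}^{\tau_e-1}\sum_{i=0}^{j-1}\big[(1+\eta\beta)^i-1\big],
\end{align*}
where $H$ is the function $H(\tau_l,\tau_e)$ of \cite[Appendix B]{chen}, written out.

\subsubsection{Static Scenario}
Here the sets $\cE_n^{(\tau)}$ are constant and $\Delta^{[j]}=\Delta$.

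\begin{theorem}\label{theo1}
For static vehicles and all $\eta>0$ and $\tau_l,\tau_e\ge1$, $E_k$ is at most
\begin{multline}\label{static}
U_{\rm nomob}=r(L,\eta,\delta)\\
-\eta^2\beta(\delta-\Delta)\Big[\tfrac12\tau_e(\tau_e-1)\tau_l+H\Big].
\end{multline}
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

\subsubsection{Mobility Scenario}
Now the sets may change in any way. The next statement is the main theorem of \cite{chen} in corrected form.

\begin{theorem}\label{theo2}
For arbitrary mobility and all $\eta>0$, $\tau_l\ge2$ and $\tau_e\ge1$, $E_k$ is at most
\begin{multline}\label{mobile}
U_{k,\rm mob}=r(L,\eta,\delta)\\
-\eta^2\beta\,\tau_l\Big[\tfrac12\tau_e(\tau_e-1)\delta-\sum_{j=1}^{\tau_e-1}j\Delta_{k,j}\Big].
\end{multline}
\end{theorem}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

By the \emph{printed bounds} we mean \eqref{static} and \eqref{mobile} with $\eta$ in place of $\eta^2\beta$, as they appear in \cite{chen}. Section \ref{sec5} shows that they can fail whenever $\eta\beta\tau_l\le1/3$, so the following threshold is optimal up to a constant factor.

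\begin{prop}\label{prop2}
The printed bounds hold if $\tau_l\ge2$ and $\eta\beta\tau_l\ge2$.
\end{prop}
\begin{proof}
See the end of Appendix \ref{appB}.
\end{proof}

For $\eta\le2/\beta$, the proof of Theorem \ref{theo2} establishes
\begin{equation}\label{blind}
E_k\le\tfrac14\eta^2\beta\delta L(L-1).
\end{equation}
This bound ignores the trajectories, yet for $\tau_l\ge2$ it is at most both \eqref{static} and \eqref{mobile}. A comparison of those two expressions therefore cannot by itself detect an effect of mobility. The following refinement of \eqref{blind} can.

\begin{theorem}\label{theo3}
Let $\eta\le2/\beta$ and $\sigma=\sum_{i=0}^{\tau_l-1}(1-\eta\beta/2)^i\ge1$. For arbitrary mobility and all $\tau_l,\tau_e\ge1$, $E_k$ is at most
\[
V_k=\frac{\eta^2\beta}2\bigg[\binom L2\delta-\sigma\tau_l\sum_{j=1}^{\tau_e-1}(\tau_e-j)(\delta-\Delta_{k,j})\bigg].
\]
\end{theorem}
\begin{proof}
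See Appendix \ref{appC}.
\end{proof}

The $j$-th aggregation has weight $\tau_e-j$ here, and not $j$, because early mixing benefits all later steps of the epoch.

\begin{defi}
Let $U_{\rm nomob}$ and $V_{\rm nomob}$ be the bounds of Theorems \ref{theo1} and \ref{theo3} when the vehicles stay in their initial sets. The mobility factor of \cite{chen} and its refined version are
\[
\gamma_k=\frac{U_{\rm nomob}-U_{k,\rm mob}}L,\qquad
\hat\gamma_k=\frac{V_{\rm nomob}-V_k}L .
\]
\end{defi}

Subtracting the bounds gives
\begin{align}
\gamma_k&=\frac{\eta^2\beta}{\tau_e}\bigg[\sum_{j=1}^{\tau_e-1}j(\Delta^{[0]}-\Delta_{k,j})-(\delta-\Delta^{[0]})\frac H{\tau_l}\bigg],\label{gamma}\\
\hat\gamma_k&=\frac{\eta^2\beta\sigma}{2\tau_e}\sum_{j=1}^{\tau_e-1}(\tau_e-j)(\Delta^{[0]}-\Delta_{k,j}).\label{gammahat}
\end{align}
For fixed $\varphi$ and $\epsilon$, positive factors improve the guarantee of Proposition \ref{prop1}. As in \cite{chen}, this compares upper bounds on the loss, not the losses themselves.

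\subsection{Convergence of HFL for classification tasks}

\subsubsection{Mobility Factor for Classification Problem}
We now take $\tau_l,\tau_e\ge2$ and $\eta\le2/\beta$, and let the losses depend on the data only through the label proportions.

\begin{assu}\label{assu2}
There are class losses $\ell_y$ and a constant $G>0$ with $\|\nabla\ell_y\|\le G$ and $f_m=\sum_yp_{m,y}\ell_y$ for every $m$.
\end{assu}

Write $\|\cdot\|_1$ for the sum of the absolute values of all entries. By the triangle inequality, the values
\begin{equation}\label{labels}
\delta=G\sum_m\alpha_m\|\bp_m-\bp\|_1,\qquad\Delta^{[j]}=G\|\bZ^{[j]}\|_1
\end{equation}
are valid heterogeneity constants, and so are any larger ones.

\begin{theorem}\label{theo4}
Under Assumption \ref{assu2}, the constants \eqref{labels} give:
\begin{enumerate}
\item i.i.d.: $\gamma_k=\hat\gamma_k=0$.
\item local non-i.i.d. / edge i.i.d.: $\gamma_k=-\eta^2\beta\delta H/L$ and $\hat\gamma_k=0$.
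\item edge non-i.i.d.: $\gamma_k,\hat\gamma_k\ge0$ for all trajectories. Both are positive if, at one of the first $\tau_e-1$ edge aggregations of epoch $k$, some edge server covers vehicles $m,m'$ with $p_{m,y}>p_y>p_{m',y}$ for a label $y$.
\end{enumerate}
In case 3) under the Markov model, the constants $\delta=\Lambda$ and $\Delta^{[j]}=\Lambda\lambda_*^j$ are also valid, for some $\Lambda>0$ depending only on $G$, $\bQ$ and $\bZ^{[0]}$. They give
\begin{equation}\label{geom}
\gamma_k=\frac{\eta^2\beta\Lambda}{\tau_e}\sum_{j=1}^{\tau_e-1}j\big(1-\lambda_*^{(k-1)\tau_e+j}\big)>0,
\end{equation}
and the same formula for $\hat\gamma_k$ with the weight $j$ replaced by $\sigma(\tau_e-j)/2$.
\end{theorem}
\begin{proof}
We substitute into \eqref{gamma} and \eqref{gammahat}. In cases 1) and 2) every $\Delta^{[j]}$ vanishes, and in case 1) so does $\delta$. In general, \eqref{labels} gives $\Delta^{[j]}\le\delta$, with equality exactly when no entry of $\bZ^{[j]}$ has summands of both signs. In case 3) equality holds at $j=0$, which proves both claims.

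The rows of $\bZ^{[0]}$ sum to zero. The $N-1$ independent left eigenvectors of $\bQ$ with eigenvalues other than $1$ also sum to zero, so they span all such rows. Hence $G\|\bZ^{[0]}\bQ^j\|_1\le\Lambda\lambda_*^j$ for some $\Lambda$ and all $j\ge0$. Taking $j=0$ shows that $\delta=\Lambda$ is valid, and \eqref{geom} follows.
\end{proof}

The formulas for $\gamma_k$ are those of \cite[Theorem 3]{chen} multiplied by $\eta\beta$, with $\Lambda$ standing for the product of constants there. The penalty in case 2), which \cite{chen} attributes to the shuffling of edge models, does not appear in the refined bound.

\subsubsection{Mobility Factor for Ring Topology}
As in \cite{chen}, let $N\ge3$ edge servers form a ring. A vehicle stays with probability $p_s$ and moves to each neighbor with probability $(1-p_s)/2$. The Fourier basis diagonalizes $\bQ$, with eigenvalues $p_s+(1-p_s)\cos(2\pi n/N)$. For $1/2\le p_s<1$ these are nonnegative, so
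\[
\lambda_*=1-(1-p_s)\big(1-\cos(2\pi/N)\big).
\]
The basis is orthogonal, so $\bQ$ contracts zero-sum rows by $\lambda_*$ in the Euclidean norm. We may thus take $\Lambda=\sqrt N\,G\|\bZ^{[0]}\|_1$, which does not depend on $p_s$. By \eqref{geom}, both factors grow as $p_s$ decreases in this range, that is, as the vehicles move faster.

\section{Analytical Examples}\label{sec5}

Three one-dimensional examples mark the limits of the bounds.

\subsection{Settings}
The vehicles have equal weights, $N=2$, $k=1$, and the heterogeneity constants are the smallest valid ones. The last two examples use
\[
f_m(w)=\psi(w)-s_mw,\qquad\psi'(w)=\min\{\max\{w,0\},1\},
\]
with $|s_m|\le1$, $\sum_ms_m=0$ and $w^{(0)}=0$. Then Assumption \ref{assu1} holds with $\beta=1$ and $\rho=2$. Moreover $F=\psi$, $\delta_m=|s_m|$, and $v^t=0$ for all $t$.

\subsection{Results}

\subsubsection{The printed bounds can be negative}
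Give each edge server two static vehicles, with the logistic losses $\log(1+e^w)$ and $\log(1+e^{-w})$. Then $\beta=1/4$, $\delta=1/2$ and $\Delta^{[j]}=0$. For $\tau_e=2$ we have $H=0$, and both printed bounds equal
\[
\frac\delta\beta\big[(1+\eta\beta)^{2\tau_l}-1-3\eta\beta\tau_l\big].
\]
This is negative whenever $\eta\beta\tau_l\le1/3$, because $e^{2x}<1+3x$ for $0<x\le1/3$. For instance, $\eta=0.4$ and $\tau_l=2$ give $-0.2718$.

\subsubsection{Theorem \ref{theo2} fails for $\tau_l=1$}
Take $s=(1,-1,0)$, $\tau_l=1$, $\tau_e=5$ and $\eta<1$. Use the sets $\{1,3\},\{2\}$ at the first aggregation and $\{1,2\},\{3\}$ afterwards. Then $\delta=\Delta^{[1]}=2/3$, and $\Delta^{[j]}=0$ for $j\ge2$. The models at $t=1$ are $(\eta/2,-\eta,\eta/2)$. After the edge aggregation at each $t\ge2$, vehicles 1 and 2 hold $-\eta(1+\eta)/4$, and vehicle 3 holds $\eta(1-\eta)^{t-1}/2$. Hence
\[
E_1=\frac\eta6\big[1+\eta-(1-\eta)^4\big]=\frac56\eta^2+O(\eta^3),
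\]
whereas \eqref{mobile} equals $\frac23\eta^2+O(\eta^3)$.

Here vehicle 3 leaves the centralized model although $\delta_3=0$. This contradicts the per-vehicle and per-edge estimates in \cite[Lemmas 6 and 9]{chen}, so restoring the factor $\eta\beta$ does not by itself repair the original proof.

\subsubsection{Mobility reduces the actual CF difference}
Take $s=(1,1,-1,-1)$ with the static sets $\{1,2\},\{3,4\}$, so that $\delta=\Delta=1$. For $\eta\le1$, the two edge models reach $1-(1-\eta)^L$ and $-\eta L$. For fixed $L$, therefore,
\[
E_1=\tfrac12\big[(1-\eta)^L-1+\eta L\big]=\tfrac14\eta^2L(L-1)+O(\eta^3).
\]
So the constant $1/4$ in \eqref{blind} is optimal, and $E_1=V_{\rm nomob}+O(\eta^3)$. Now let the same vehicles move so that $\Delta^{[j]}<1$ for some $1\le j<\tau_e$. Then $V_1$ is smaller than $V_{\rm nomob}$ by at least a positive constant times $\eta^2$. For small $\eta$, the CF difference itself is thus strictly smaller with mobility than without.

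\section{Conclusion}\label{sec6}

We have given one short proof of the static and mobile CF bounds of \cite{chen}. It required restoring a factor $\eta\beta$ and, for moving vehicles, excluding $\tau_l=1$, and counterexamples show that neither change can be dropped. Applying the same one-step inequality to the edge sets gives a quadratic bound, under which mobility still helps when the labels are imbalanced across edge servers.

\appendices

\section{Proof of Proposition \ref{prop1}}\label{appA}

We use the following standard fact \cite[Theorem 2.1.5]{nesterov}. If $f$ is convex with $\beta$-Lipschitz gradient, then $\boldsymbol g=\nabla f(\bw)-\nabla f(\bv)$ satisfies $\langle\boldsymbol g,\bw-\bv\rangle\ge\|\boldsymbol g\|^2/\beta$. On expanding the square, this reads
\begin{equation}\label{coco}
\big\|\bw-\bv-\tfrac2\beta\big(\nabla f(\bw)-\nabla f(\bv)\big)\big\|\le\|\bw-\bv\| .
\end{equation}

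The rest is the argument of \cite{wang}. Put $\phi=F-F(\bw^*)$ and fix an epoch. Smoothness gives
\[
\phi(\bv^{t+1})\le\phi(\bv^t)-\eta(1-\eta\beta/2)\|\nabla F(\bv^t)\|^2 ,
\]
so $\phi(\bv^t)\ge\epsilon$ for all $t\le L$. By \eqref{coco} for $F$, a gradient step is a convex combination of the identity and a nonexpansive map fixing $\bw^*$. Thus $\|\bv^t-\bw^*\|$ does not increase, and convexity gives $\phi(\bv^t)\le\|\nabla F(\bv^t)\|\,\|\bv^0-\bw^*\|$. It follows that $\phi(\bv^{t+1})\le\phi(\bv^t)-\eta\varphi\,\phi(\bv^t)^2$, and hence
\[
1/\phi(\bv^{t+1})\ge1/\phi(\bv^t)+\eta\varphi .
\]
We may assume $\phi(\bw^{(T)})>0$. At the end of each epoch,
\[
1/\phi(\bu^L)\ge1/\phi(\bv^L)-\rho U_k/\epsilon^2 .
\]
Indeed, either $\phi(\bu^L)\le\phi(\bv^L)$, or both values are at least $\epsilon$ and differ by at most $\rho U_k$. Adding the last two displays over all steps and epochs proves the proposition. \hfill$\square$

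\section{Proof of Theorems \ref{theo1} and \ref{theo2}}\label{appB}

Fix an epoch. Put $a=\eta\beta$, $c=a/2$, $\bx_m^t=\bw_m^t-\bv^t$ and $\tilde\bx_m^t=\tilde\bw_m^t-\bv^t$.

\begin{lemma}\label{step}
For every set $S$ of vehicles and $0\le t<L$,
\begin{align*}
\Big\|\sum_{m\in S}\alpha_m\tilde\bx_m^{t+1}\Big\|
&\le|1-c|\,\Big\|\sum_{m\in S}\alpha_m\bx_m^t\Big\|+c\sum_{m\in S}\alpha_m\|\bx_m^t\|\\
&\quad+\eta\Big\|\sum_{m\in S}\alpha_m(\nabla f_m-\nabla F)(\bv^t)\Big\| .
\end{align*}
\end{lemma}
\begin{proof}
The two update rules give
\begin{align*}
\tilde\bx_m^{t+1}&=(1-c)\bx_m^t+c\Big[\bx_m^t-\tfrac2\beta\big(\nabla f_m(\bw_m^t)-\nabla f_m(\bv^t)\big)\Big]\\
&\quad-\eta(\nabla f_m-\nabla F)(\bv^t).
\end{align*}
The square bracket has norm at most $\|\bx_m^t\|$ by \eqref{coco}. Multiply by $\alpha_m$, sum over $S$ and take norms.
\end{proof}

Consider the mean error and the error of the mean,
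\[
d_t=\sum_m\alpha_m\|\bx_m^t\|,\qquad e_t=\Big\|\sum_m\alpha_m\bx_m^t\Big\|\le d_t .
\]
We have $d_0=e_0=0$ and $e_L=E_k$. An aggregation over any partition leaves the error of the mean unchanged, and by the triangle inequality it does not increase the mean error. Lemma \ref{step}, applied to single vehicles and to the whole fleet, therefore gives
\begin{equation}\label{rec}
\begin{aligned}
d_{t+1}&\le(|1-c|+c)\,d_t+\eta\delta,\\
e_{t+1}&\le|1-c|\,e_t+c\,d_t .
\end{aligned}
\end{equation}
If $a\le2$, then $|1-c|+c=1$, so $d_t\le\eta\delta t$ and
\begin{equation}\label{small}
E_k\le c\sum_{t=0}^{L-1}d_t\le\tfrac14\eta\delta aL(L-1),
\end{equation}
which is \eqref{blind}. If $a>2$, then $|1-c|+c\le a$, so
\begin{equation}\label{large}
E_k\le a\,d_{L-1}\le\eta\delta\sum_{i=2}^La^{i-1}.
\end{equation}

It remains to compare these estimates with \eqref{static} and \eqref{mobile}. Write $r(\tau)=r(\tau,\eta,\delta)=\eta\delta\sum_{i\ge2}\binom\tau ia^{i-1}$, and let
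\[
B=r(L)-\tau_l\,r(\tau_e)=\eta\delta\sum_{i=2}^Ln_ia^{i-1},
\]
where $n_i=\binom Li-\tau_l\binom{\tau_e}i$. If $L$ points are split into $\tau_l$ blocks of size $\tau_e$, then $n_i$ counts the $i$-subsets that meet more than one block. So for $\tau_l\ge2$ every $n_i\ge1$, and $n_2=L(L-\tau_e)/2\ge L^2/4$. By \eqref{small} and \eqref{large},
\begin{equation}\label{EB}
E_k\le B\qquad\text{whenever }\tau_l\ge2 .
\end{equation}

Since $\eta^2\beta\delta\binom{\tau_e}2\le r(\tau_e)$ and $\Delta_{k,j}\ge0$, we have $U_{k,\rm mob}\ge B$. This proves Theorem \ref{theo2}.

The square bracket in \eqref{static} equals
\[
\tau_l\sum_{j=1}^{\tau_e-1}\sum_{i=0}^{j-1}(1+a)^i=\tau_l\,\frac{(1+a)^{\tau_e}-1-a\tau_e}{a^2},
\]
so $U_{\rm nomob}=B+\tau_l\,r(\tau_e,\eta,\Delta)\ge B$. This proves Theorem \ref{theo1} for $\tau_l\ge2$. For $\tau_l=1$, each static edge server simply runs gradient descent on its own loss. Regard the edge servers as vehicles, with local period $\tau_e$, edge period $1$ and heterogeneity $\Delta$. If $\tau_e\ge2$, then \eqref{EB} gives $E_k\le r(\tau_e,\eta,\Delta)=U_{\rm nomob}$. If $\tau_e=1$, then $E_k=0=U_{\rm nomob}$ by \eqref{rec}. \hfill$\square$

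\begin{proof}[Proof of Proposition \ref{prop2}]
By the same comparisons, both printed bounds are at least $r(L)-\tau_l\,r(\tau_e)/a$. If $a>2$, this is at least $B$. If $a\le2$, we use $\tau_l^i\binom{\tau_e}i\le\binom Li$, which gives $\tau_l^2r(\tau_e)\le r(L)$. As $a\tau_l\ge2$, the printed bounds are then at least $r(L)/2\ge\frac14\eta\delta aL(L-1)$, and \eqref{small} applies.
\end{proof}

\section{Proof of Theorem \ref{theo3}}\label{appC}

We keep the notation of Appendix \ref{appB}. Now $c\le1$, so $d_{t+1}\le d_t+\eta\delta$. Fix $1\le j<\tau_e$ and put $s=(j-1)\tau_l$. Let $S_n$ be the sets used in the aggregation at time $s+\tau_l$, and define
\[
D_i=\sum_n\Big\|\sum_{m\in S_n}\alpha_m\bx_m^{s+i}\Big\|,\qquad0\le i\le\tau_l .
\]
Then $D_0\le d_s$. The only aggregation in $(s,s+\tau_l]$ is the last one, which preserves each inner sum and makes $\bx_m$ constant on each $S_n$. Thus $D_{\tau_l}=d_{s+\tau_l}$, and Lemma \ref{step} for the sets $S_n$ gives
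\[
D_{i+1}\le(1-c)D_i+c\,(d_s+i\eta\delta)+\eta\Delta_{k,j}.
\]
In terms of $z_i=D_i-d_s-i\eta\delta$, we have $z_0\le0$ and $z_{i+1}\le(1-c)z_i-\eta(\delta-\Delta_{k,j})$. Hence $z_{\tau_l}\le-\eta\sigma(\delta-\Delta_{k,j})$, that is,
\[
d_{s+\tau_l}\le d_s+\tau_l\eta\delta-\eta\sigma(\delta-\Delta_{k,j}).
\]
We apply this to each completed edge epoch, and $d_{t+1}\le d_t+\eta\delta$ to the remaining steps. For $t<L$ this yields
\[
d_t\le\eta\delta t-\eta\sigma\sum_{1\le j\le t/\tau_l}(\delta-\Delta_{k,j}).
\]
Insert this into $E_k\le c\sum_{t<L}d_t$ from \eqref{small}. The $j$-th term occurs for $(\tau_e-j)\tau_l$ values of $t$, so $E_k\le V_k$. \hfill$\square$

\end{document}
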